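\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*),leftmargin=2.5em,itemsep=4pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\| #1 \|}

\begin{document}

\title[The Schur-concave property of Lee--Yang random variables]{The Schur-concave property of Lee--Yang random variables and stability of Khintchine-type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

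\begin{abstract}
Let $X_1,\ldots,X_n$ be independent copies of a random variable $X$ of type $\LL$, that is, a symmetric sub-Gaussian random variable whose characteristic function has only real zeros. We prove that $\E|\sum_ka_kX_k|^p$ is Schur-concave in $(a_1^2,\ldots,a_n^2)$ for every real $p\geq 3$. The power may be replaced by any function whose second derivative is convex and of polynomial growth. Ch\'avez and Sheng derived the case of even $p$ from log-concavity of a moment sequence. We show that log-concavity is insufficient at every other $p>2$, and that our theorem fails for $2<p<3$. The proof rests on an exact formula which characterizes type $\LL$ among symmetric sub-Gaussian laws. For $X$ of type $\LL$ and variance one, the formula gives diagonal and Gaussian stability for $p\geq 3$ and coordinate stability for $p>3$, with deficits that depend on $X$ only through $\E X^4$. It also bounds the tails of $X$ by $e^2/2$ times the Gaussian tails.
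\end{abstract}

\maketitle

\section{Introduction}

\subsection{Foreword} Let $X_1,X_2,\ldots$ be iid copies of a symmetric random variable $X$. For $a\in\R^n$, write
\begin{align*}
S_a=\sum_ka_kX_k,\qquad a^2=(a_1^2,\ldots,a_n^2),\qquad Y_n=\frac{X_1+\cdots+X_n}{\sqrt n}.
\end{align*}
Let $G$ be a standard Gaussian and $\gamma_p=\norm{G}_p$. A Khintchine-type inequality compares $\norm{S_a}_p$ with $\norm{S_a}_2$. A much finer statement orders the coefficient vectors themselves. Following \cite{CS}, we say $X$ has the \emph{Schur-concave property for $p$} if, in every dimension,
\begin{align*}
a^2\prec b^2\Longrightarrow \norm{S_a}_p\geq\norm{S_b}_p,
\end{align*}
in which $\prec$ denotes majorization. The \emph{Schur-convex property} is defined by the opposite inequality. Either property identifies the best Khintchine constants in each fixed dimension. For real exponents, these properties have been established one family of laws at a time. Figure \ref{fig:Table} lists some of the results.

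\begin{figure}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
$X$ & Property & Regime & Source\\
\hline
Rademacher & Schur-concave & $p\geq 3$ & \cite{Eaton,Komorowski}\\
$\mathcal U(-1,1)$ & Schur-concave & $p\geq 2$ & \cite{LO}\\
Gaussian mixture & Schur-convex & $p\geq 2$ & \cite{ENT}\\
3-point, $\pr(X=0)\leq\frac12$ & Schur-concave & $p\geq 3$ & \cite{HT}\\
density $x^2e^{-x^2/2}/\sqrt{2\pi}$ & Schur-concave & $p\geq 3$ & \cite{HNT}\\
\hline
\end{tabular}
\end{center}
\caption{Schur-monotonicity at real exponents.}
\label{fig:Table}
\end{figure}

Ch\'avez and Sheng \cite{CS} recently found a general criterion for even exponents. If the sequence $r_k(X)=k!\,\E[X^{2k}]/(2k)!$ is log-concave, that is, if $X$ is ultra sub-Gaussian in the sense of \cite{NO}, then $X$ has the Schur-concave property for every even $p$. They also proved stability estimates for even $p$, conjectured diagonal stability, and asked for a classification theorem.

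Their criterion cannot reach any further exponent: for each $p>2$ that is not an even integer, we construct an ultra sub-Gaussian $X$ with $\norm{X}_p>\gamma_p\norm{X}_2$. We show that a condition on the zeros of the characteristic function reaches every real $p\geq3$.

\begin{definition}[Newman \cite{Newman1}]
A symmetric random variable $X$ is of \emph{type $\LL$} if it is sub-Gaussian, meaning $|\E e^{zX}|\leq Ce^{C|z|^2}$ on $\mathbb C$ for some $C$, and the entire function $\varphi(t)=\E e^{itX}$ has only real zeros. When $\E X^2=1$, we put
\begin{align*}
\kappa=\kappa(X)=3-\E X^4.
\end{align*}
\end{definition}

For type $\LL$ we have $0\leq\kappa\leq2$, and $\kappa=0$ only for the Gaussian. The class is closed under scaling and independent sums. It contains every Schur-concave example in Figure \ref{fig:Table}, the uniform laws on $\{-L,\ldots,L\}$ and on $\{\pm1,\ldots,\pm L\}$, and all even densities on $[-1,1]$ that are nondecreasing on $(0,1)$; see \cite[Section 3]{HNT}. By the Lee--Yang theorem \cite{LY,Newman1}, it also contains every nonnegative linear combination of the spins of a finite Ising ferromagnet in zero field.

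\subsection{The Schur-concave property}

\begin{definition}
Let $\FF$ be the set of $\Phi\in C^2(\R)$ for which $\Phi''$ is convex and has at most polynomial growth. In particular, $|x|^p\in\FF$ for $p\geq3$.
\end{definition}

Our main result extends the theorem of Eaton and Komorowski from random signs to the entire class $\LL$.

\begin{theorem}\label{thm:Schur}
Suppose $X$ is of type $\LL$ and $a,b\in\R^n$ satisfy $a^2\prec b^2$. Then
\begin{align*}
\E\Phi(S_a)\geq\E\Phi(S_b)\qquad\text{for all }\Phi\in\FF.
\end{align*}
In particular, $X$ has the Schur-concave property for every real $p\geq3$. The last statement is false for each $2<p<3$.
\end{theorem}

Behind Theorem \ref{thm:Schur} is an exact formula for the derivative in the Schur--Ostrowski criterion. Call $(Z_1,Z_2)$ a \emph{mixed pair} if $Z_1$ and $Z_2$ are iid and symmetric conditionally on some random variable $\Theta$.

\begin{theorem}\label{thm:Class}
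Let $X$ be symmetric and sub-Gaussian with variance one. The following are equivalent.
\begin{enumerate}
\item $X$ is of type $\LL$.
\item We have $\kappa\geq0$, and there is a mixed pair $(Z_1,Z_2)$ such that
\begin{align*}
\Big(\frac{\partial}{\partial y}-\frac{\partial}{\partial x}\Big)\E\Phi(\sqrt xX_1+\sqrt yX_2)=\frac{\kappa}{12}(x-y)\,\E\Phi^{(4)}(\sqrt xZ_1+\sqrt yZ_2)
\end{align*}
for all $x,y>0$ and all smooth bounded $\Phi$ with bounded derivatives.
\end{enumerate}
\end{theorem}

This is a classification of the kind sought in \cite[Remark 2.7]{CS}, although for a strengthened form of the Schur-concave property. We do not classify the plain property.

\subsection{Coordinate stability} For $p\geq4$, the next theorem determines the gain in Theorem \ref{thm:Schur} up to a factor depending only on $p$.

\begin{theorem}\label{thm:Stable}
Suppose $X$ is of type $\LL$ with variance one. Let $a,b\in\R^n$ be unit vectors with $a^2\prec b^2$, and put $\delta(a,b)=\sum_kb_k^4-\sum_ka_k^4$. There are constants $c_p,C_p>0$, depending only on $p$, for which the following bounds hold.
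\begin{enumerate}
\item If $p>3$, then $\norm{S_a}_p^p-\norm{S_b}_p^p\geq c_p\,\kappa\,\delta(a,b)$.
\item If $p\geq4$, then $\norm{S_a}_p^p-\norm{S_b}_p^p\leq C_p\,\kappa\,\delta(a,b)$.
\end{enumerate}
The optimal constants are $c_p=\binom p4$ for $3<p\leq4$, $C_p=\binom p4$ for $4\leq p\leq6$, and $C_p=\binom p4\gamma_{p-4}^{p-4}$ for $p\geq7$.
\end{theorem}

Taking $b=(1,0,\ldots,0)$ gives coordinate stability for all real $p>3$:
\begin{align}
\norm{S_a}_p^p\geq\norm{X}_p^p+c_p\,\kappa\Big(1-\sum_ka_k^4\Big).\label{eq:Coordinate}
\end{align}
We will see that \eqref{eq:Coordinate} fails at $p=3$.

\subsection{Diagonal and Gaussian stability} At the other end of the majorization order, stability survives at the critical exponent.

\begin{theorem}\label{thm:Diagonal}
For every real $p\geq3$ there is $c_p'>0$, depending only on $p$, with the following property. If $X$ is of type $\LL$ with variance one and $a\in\R^n$ is a unit vector, then
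\begin{align*}
\norm{S_a}_p^p\leq\norm{Y_n}_p^p-c_p'\,\kappa\sum_k\Big(a_k^2-\frac1n\Big)^2
\qquad\text{and}\qquad
\norm{S_a}_p^p\leq\gamma_p^p-c_p'\,\kappa\sum_ka_k^4.
\end{align*}
\end{theorem}

This proves the diagonal stability conjecture \cite[Conjecture 7.1]{CS} for non-Gaussian laws of type $\LL$ and even $p\geq 4$, and extends it to all real $p\geq3$. No deficit is possible if $X$ is Gaussian or $p=2$. For random signs, Gaussian and diagonal stability originate with Jakimiuk \cite{Jakimiuk}. Gao and Qian \cite{GQ} then found the best constant in the Gaussian estimate for $p\geq4$ and proved Jakimiuk's conjectured diagonal estimate at $p=3$. Theorem \ref{thm:Diagonal} does not recover their numerical constants, but it holds uniformly over the class $\LL$.

\subsection{Classic inequalities} We also obtain comparisons with the Gaussian law.

\begin{theorem}\label{thm:Classic}
Suppose $X$ is of type $\LL$ with variance one.
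\begin{enumerate}
\item For every unit vector $a\in\R^n$ and every $\Phi\in\FF$,
\begin{align*}
\E\Phi(X)\leq\E\Phi(S_a)\leq\E\Phi(Y_n)\leq\E\Phi(G).
\end{align*}
In particular, $\norm{X}_p\leq\norm{S_a}_p\leq\norm{Y_n}_p\leq\gamma_p$ for all real $p\geq3$.
\item For every $x>0$, we have $\pr(X\geq x)\leq\frac{e^2}{2}\,\pr(G\geq x)$.
\end{enumerate}
\end{theorem}

Newman \cite{Newman2,Newman1} proved $\norm{X}_p\leq\gamma_p$ for even $p$. Havrilla, Nayar and Tkocz \cite{HNT} compared all pairs of even moments. They also reached real $p\geq3$ when $X$ has a sufficiently large Gaussian factor, a condition that excludes bounded variables. For sums of random signs, Pinelis \cite{Pinelis} proved (b) with the constant $2e^3/9\approx4.46$, and Bentkus and Dzindzalieta \cite{BD} found the optimal constant, which is about $3.18$. The constant $e^2/2\approx3.69$ applies, for example, to the normalized magnetization of any finite Ising ferromagnet in zero field.

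\subsection{Outline of the paper} Section \ref{sec:Monotone} proves Theorem \ref{thm:Class} and the inequality in Theorem \ref{thm:Schur}. The idea is to expand over the \emph{critical points} of $\varphi$ rather than over its zeros. Reality of the zeros makes the coefficients of this expansion nonnegative, and symmetry of $X$ makes each term a characteristic function. Section \ref{sec:Khintchine} proves Theorem \ref{thm:Classic}. Section \ref{sec:Examples} contains the counterexamples. Theorems \ref{thm:Stable} and \ref{thm:Diagonal} are proved in Sections \ref{sec:Stable} and \ref{sec:Diagonal}, and Section \ref{sec:Closing} records two open questions.

\section{The Schur-monotone property}\label{sec:Monotone}

In this section $X$ is symmetric and sub-Gaussian with variance one. The \emph{zero-bias transform} $X^*$ of Goldstein and Reinert \cite{GR} is a random variable with density
\begin{align*}
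f^*(x)=\E\big[X\one_{\{X>|x|\}}\big].
\end{align*}
It satisfies
\begin{align}
\E[XF(X)]=\E F'(X^*)\label{eq:Stein}
\end{align}
for all $F\in C^1$ with $F'$ of polynomial growth. Hence $\E[(X^*)^2]=\E X^4/3$, and $X^*$ has characteristic function $\varphi^*(t)=-\varphi'(t)/t$.

A \emph{test function} is a smooth function all of whose derivatives have polynomial growth. We use two routine approximations. First, all our random variables have finite moments of every order. A linear identity between expectations of $\Phi$ and its derivatives which holds for each $\Phi(x)=e^{itx}$ therefore holds for all test functions, by Fourier inversion and a smooth cutoff. Second, convolving $\Phi\in\FF$ with a smooth, compactly supported probability density gives a test function with nonnegative fourth derivative. These mollifications converge to $\Phi$ under a common polynomial bound. Convex functions of polynomial growth are treated in the same way.

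\subsection{Critical points} Dividing a Fourier transform by a factor that belongs to a pair of its zeros usually destroys positivity. For polynomials with nonnegative coefficients, positivity is known to survive for the pair of roots of smallest argument \cite{BDPW}. For $\varphi^*$, it survives for every real pair.

\begin{lemma}\label{lem:Key}
Suppose $s>0$ and $\varphi'(s)=0$. Then
\begin{align*}
g_s(x)=\E\Big[X\big(1-\cos(s(X-|x|))\big)\one_{\{X>|x|\}}\Big]
\end{align*}
is an even probability density with $g_s\leq2f^*\leq1$. Its characteristic function $\psi_s$ satisfies
\begin{align}
\big(1-t^2/s^2\big)\psi_s(t)=\varphi^*(t).\label{eq:Psi}
\end{align}
\end{lemma}

\begin{proof}
The definition shows that $g_s$ is even and $0\leq g_s\leq2f^*\leq\E|X|\leq1$. Symmetry gives $\E X=\E[X\cos(sX)]=0$, and the hypothesis gives $\E[X\sin(sX)]=0$. Thus $\E[X(1-\cos(s(X-x)))]=0$ for every $x$. Let $K(u)=(1-\cos(su))\one_{\{u>0\}}$. If $x<0$, then
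\begin{align*}
\E[XK(X-x)]=-\E\Big[X\big(1-\cos(s(X-x))\big)\one_{\{X<x\}}\Big]=g_s(x),
\end{align*}
where the last step replaces $X$ by $-X$. Hence $g_s(x)=\E[XK(X-x)]$ for all real $x$. We have $K\in C^1$ and $K+K''/s^2=\one_{(0,\infty)}$ as distributions. Moreover, $\E[X\one_{\{X>x\}}]=f^*(x)$ for almost every $x$. Therefore $g_s+g_s''/s^2=f^*$ as distributions. Taking Fourier transforms gives \eqref{eq:Psi}, and $t=0$ gives $\int g_s=1$.
\end{proof}

Put $g_\infty=f^*$ and $\psi_\infty=\varphi^*$, so that \eqref{eq:Psi} also holds for $s=\infty$. Define
\begin{align*}
\mathcal C=\{s>0:\varphi'(s)=0\}\cup\{\infty\}.
\end{align*}
If $X$ is of type $\LL$, then Hadamard factorization \cite[Proposition 2]{Newman1} gives
\begin{align}
\varphi(t)=e^{-\lambda_0t^2}\prod_{j\geq1}(1-\lambda_jt^2),\label{eq:Hadamard}
\end{align}
in which $\lambda_0\geq0$ and $\lambda_1\geq\lambda_2\geq\cdots\geq0$ is summable. Comparing Taylor coefficients yields $2\sum_{j\geq0}\lambda_j=1$ and $\kappa=12\sum_{j\geq1}\lambda_j^2$.

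\begin{lemma}\label{lem:Expansion}
If $X$ is of type $\LL$, then there is a random element $\Theta$ of $\mathcal C$ such that
\begin{align}
\varphi(t)=\varphi^*(t)-\frac\kappa6\,t^2\,\E\psi_\Theta(t)\qquad\text{for all }t\in\R.\label{eq:Expansion}
\end{align}
\end{lemma}

\begin{proof}
If $\kappa=0$, then $X$ is Gaussian and $\varphi=\varphi^*$, so we take $\Theta=\infty$. Assume $\lambda_1>0$. By \eqref{eq:Hadamard}, we have $\varphi^*(t)=R(t^2)\varphi(t)$, in which
\begin{align*}
R(w)=2\lambda_0+\sum_{j\geq1}\frac{2\lambda_j}{1-\lambda_jw}.
\end{align*}
For $m\geq1$, define $R_m$ by replacing each term with $j>m$ by the constant $2\lambda_j$. Then $R_m(0)=1$, the function $R_m$ is positive on $(-\infty,1/\lambda_1)$, and it maps the upper half-plane into itself. The real rational function $1-1/R_m$ also maps the upper half-plane into itself. Its poles are therefore real and simple with negative residues, and its polynomial part is affine with nonnegative slope. Since it vanishes at zero,
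\begin{align*}
1-\frac1{R_m(w)}=d_0w+\sum_{k\geq1}d_k\Big(\frac1{w_k-w}-\frac1{w_k}\Big)=w\int\frac{d\nu_m(\lambda)}{1-\lambda w}.
\end{align*}
Here $d_k\geq0$ and $w_k\geq1/\lambda_1$, so $\nu_m$ is a positive measure on $[0,\lambda_1]$. Its mass is $R_m'(0)$, which tends to $\kappa/6$. A weak subsequential limit $\nu$ has mass $\kappa/6$ and satisfies
\begin{align}
1-\frac1{R(w)}=w\int\frac{d\nu(\lambda)}{1-\lambda w}\qquad\text{for }w\notin\R.\label{eq:Pick}
\end{align}

The right side is the Cauchy transform of $\nu$ at $1/w$. The left side is meromorphic on $\mathbb C$ and real on $\R$. By the Stieltjes inversion formula, $\nu$ is concentrated on $0$ and the points $s^{-2}$ for which $R(s^2)=0$. At such a point, $\varphi^*(s)=0$. Hence $6\nu/\kappa$ is the law of $\Theta^{-2}$ for a random element $\Theta$ of $\mathcal C$. Let $w\to t^2$ in \eqref{eq:Pick}, multiply by $\varphi^*(t)$, and use \eqref{eq:Psi}. This gives \eqref{eq:Expansion} for real $t$ outside a discrete set. Both sides are continuous because $|\psi_s|\leq1$, so the identity holds on $\R$.
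\end{proof}

For $X$ of type $\LL$, let $Z_1,Z_2$ be conditionally iid with density $g_s$ given $\Theta=s$. This is our mixed pair, and we take it independent of the $X_k$. By \eqref{eq:Expansion} and \eqref{eq:Psi}, every test function $h$ satisfies
\begin{align}
\E h(X)-\E h(X^*)=\frac\kappa6\,\E h''(Z_1),\qquad \E h(X^*)-\int hg_s=\frac1{s^2}\int h''g_s.\label{eq:Second}
\end{align}
Consequently, for all $s\in\mathcal C$ and all convex $h$ of polynomial growth,
\begin{align}
\int hg_s\leq\E h(X^*)\leq\E h(X).\label{eq:Convex}
\end{align}

\begin{remark}
For sums of random signs, the second inequality in \eqref{eq:Convex} follows by replacing one sign by a uniform variable; see \cite[Lemma 4]{BMNO} and \cite[Section 5.1]{TT}. A general variable of type $\LL$ has no independent summands to replace. The partial fraction expansion \eqref{eq:Pick}, and the link between real zeros and positive kernels used next, belong to classical Hermite--Biehler theory \cite{Levin}. Lemma \ref{lem:Key} is what turns them into statements about positive measures.
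\end{remark}

\subsection{Proof of Theorem \ref{thm:Class}} By \eqref{eq:Stein},
\begin{align*}
\frac{\partial}{\partial x}\E\Phi(\sqrt xX_1+\sqrt yX_2)=\frac12\,\E\Phi''(\sqrt xX^*+\sqrt yX_2),
\end{align*}
with $X^*$ independent of $X_2$, and similarly for $y$. Take $\Phi=e^{it\,\cdot}$, $u=t\sqrt x$ and $v=t\sqrt y$. We find that, for a mixed pair, the formula in (b) is equivalent to
\begin{align}
\varphi^*(u)\varphi(v)-\varphi(u)\varphi^*(v)=\frac\kappa6(u^2-v^2)\,\E e^{iuZ_1+ivZ_2}\qquad\text{for }u,v\in\R.\label{eq:Kernel}
\end{align}
Here we use that both sides are continuous and even in each variable.

Assume (a). By \eqref{eq:Expansion} and \eqref{eq:Psi}, the left side of \eqref{eq:Kernel} equals
\begin{align*}
&\frac\kappa6\,\E\Big[u^2\psi_\Theta(u)\varphi^*(v)-v^2\varphi^*(u)\psi_\Theta(v)\Big]\\
&\qquad=\frac\kappa6\,\E\Big[\psi_\Theta(u)\psi_\Theta(v)\Big(u^2\big(1-v^2/\Theta^2\big)-v^2\big(1-u^2/\Theta^2\big)\Big)\Big]\\
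&\qquad=\frac\kappa6(u^2-v^2)\,\E\big[\psi_\Theta(u)\psi_\Theta(v)\big].
\end{align*}
This proves (b).

Conversely, assume (b). If $\kappa=0$, then $v=0$ in \eqref{eq:Kernel} gives $\varphi^*=\varphi$, so $X$ is Gaussian. If $\kappa>0$, the same substitution shows that the characteristic function of $Z_1$ is entire. Thus $Z_1$ and $Z_2$ have all exponential moments, and \eqref{eq:Kernel} extends to $\mathbb C^2$. Setting $v=-\overline u$ gives
\begin{align*}
\operatorname{Im}\Big(\varphi^*(u)\overline{\varphi(u)}\Big)=\frac\kappa6\operatorname{Im}(u^2)\,\E\Big|\E\big[e^{iuZ_1}\mid\Theta\big]\Big|^2.
\end{align*}
Hence $\varphi^*(u)/\varphi(u)=-\varphi'(u)/(u\varphi(u))$ has nonnegative imaginary part in the open first quadrant. It therefore has no pole there, so $\varphi$ has no zero there. By symmetry, $\varphi$ has no zero in any open quadrant. Since $\varphi$ is positive on the imaginary axis, (a) follows. \qed

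\subsection{Proof of Theorem \ref{thm:Schur}} We may assume that $X$ has variance one and that all coefficients are nonnegative. Let $W$ be a linear combination of $X_3,\ldots,X_n$. For $m>0$ and $0\leq\tau\leq m$, define
\begin{align*}
S(\tau)&=\sqrt{m+\tau}\,X_1+\sqrt{m-\tau}\,X_2+W,\\
T(\tau)&=\sqrt{m+\tau}\,Z_1+\sqrt{m-\tau}\,Z_2+W.
\end{align*}
Theorem \ref{thm:Class} gives $\frac{d}{d\tau}\E e^{itS(\tau)}=-\frac\kappa6\tau t^4\,\E e^{itT(\tau)}$. Therefore, for $0\leq\tau_0\leq\tau_1\leq m$ and every test function $\Phi$,
\begin{align}
\E\Phi(S(\tau_0))-\E\Phi(S(\tau_1))=\frac\kappa6\int_{\tau_0}^{\tau_1}\E\Phi^{(4)}(T(\tau))\,\tau\,d\tau.\label{eq:Transfer}
\end{align}
After mollification, we see that the left side is nonnegative for every $\Phi\in\FF$.

Call the replacement of two coordinates $m\pm\tau_1$ by $m\pm\tau_0$ a \emph{transfer}. If $a^2\prec b^2$, then $a^2$ is obtained from $b^2$ by finitely many transfers and permutations \cite[Lemma 2.B.1]{MOA}. This proves the inequality. Its failure for $2<p<3$ is shown in Section \ref{sec:Below}. \qed

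\section{Khintchine-type inequalities}\label{sec:Khintchine}

We now prove Theorem \ref{thm:Classic}.

\subsection{Proof of (a)} We have $(\frac1n,\ldots,\frac1n)\prec a^2\prec(1,0,\ldots,0)$, so Theorem \ref{thm:Schur} gives the first two inequalities. It also shows that $\E\Phi(Y_n)$ is nondecreasing in $n$. By \eqref{eq:Hadamard}, $\E e^{tY_n}\leq e^{t^2/2}$ for real $t$. The central limit theorem and uniform integrability then give $\E\Phi(Y_n)\to\E\Phi(G)$. \qed

\subsection{Proof of (b)} Let $f_G$ be the density of $G$ and $Q(x)=\pr(G\geq x)$. The function $x^2Q(x)$ is log-concave on $(0,\infty)$. It exceeds $0.14>e^{-2}$ at $x=1$ and at $x=1.6$, hence on $[1,1.6]$. The bound $\pr(X\geq x)\leq\frac12\min\{1,x^{-2}\}$ thus proves the claim for $0<x\leq1.6$.

Fix $x>1.6$, and put $d=2/x$ and $y=x-d>0$. For $t\geq0$, define
\begin{align*}
I_k(t)=\int_0^\infty v^ke^{-tv-v^2/2}\,dv.
\end{align*}
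Then $I_0=Q/f_G$, $I_k'=-I_{k+1}$, $I_1=1-tI_0$, and $I_{k+1}=kI_{k-1}-tI_k$ for $k\geq1$. Consider the odd function
\begin{align*}
\Psi(t)=e^{t^2/2}\int_0^te^{-v^2/2}\,dv.
\end{align*}
It has nonnegative Taylor coefficients, solves Stein's equation $\Psi'=1+t\Psi$, and equals $\frac1{2f_G}-I_0$ on $[0,\infty)$.

Let $F$ be the odd function that equals $\Psi$ on $[0,y]$ and equals the second-order Taylor polynomial of $\Psi$ at $y$ on $[y,\infty)$. Then $F'$ is convex. By \eqref{eq:Stein} and \eqref{eq:Convex}, the even function $H(t)=1+tF(t)-F'(t)$ satisfies
\begin{align*}
\E H(X)=1+\E F'(X^*)-\E F'(X)\leq1.
\end{align*}
The differential equation shows that $H=0$ on $[0,y]$ and that
\begin{align*}
2H(y+v)=\Psi'''(y)v^2+\Psi''(y)v^3\qquad\text{for }v\geq0.
\end{align*}
Thus $H$ is nonnegative and nondecreasing on $[0,\infty)$. Markov's inequality and symmetry give $\pr(X\geq x)\leq1/(2H(x))$. Since $y^3+3y+d(1+y^2)=x^3-x$, we have
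\begin{align*}
2H(x)=d^2\Big(\frac{x^3-x}{2f_G(y)}+I_3(y)-d\,I_2(y)\Big).
\end{align*}
The ratio $\xi=I_3(y)/I_2(y)$ satisfies
\begin{align*}
\xi(\xi+y)=\frac{2I_1(y)I_3(y)}{I_2(y)^2}\geq2=d(d+y)
\end{align*}
by the recurrence and Cauchy--Schwarz. Hence $I_3(y)\geq d\,I_2(y)$. With $u=x^{-2}<0.4$, we conclude that
\begin{align*}
\pr(X\geq x)\leq\frac{xf_G(y)}{2(x^2-1)}=\frac{e^2}2\cdot\frac{f_G(x)}x\cdot\frac{e^{-2u}}{1-u}.
\end{align*}

On the other hand, $0\leq I_4(x)=(x^4+6x^2+3)I_0(x)-x^3-5x$ gives
\begin{align*}
Q(x)\geq\frac{f_G(x)}x\cdot\frac{1+5u}{1+6u+3u^2}.
\end{align*}
It remains to compare the last two bounds. Using $e^{2u}\geq1+2u+2u^2+\frac43u^3$, we get
\begin{align*}
e^{2u}(1-u)(1+5u)-(1+6u+3u^2)\geq u^2\big(2-\tfrac23u-\tfrac{14}3u^2-\tfrac{20}3u^3\big)\geq0
\end{align*}
for $0\leq u\leq0.4$. This completes the proof. \qed

\section{Examples}\label{sec:Examples}

\subsection{Exponents below three}\label{sec:Below} Let $X=(\epsilon_1+\epsilon_2)/\sqrt2$, in which $\epsilon_1,\epsilon_2$ are independent random signs. Then $X$ is of type $\LL$, with variance one and $\kappa=1$. Take $a=(\sqrt{1-t^2},t)$ with $t\downarrow0$. For $p>2$, conditioning on $X_1$ gives
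\begin{align*}
\norm{S_a}_p^p&=\frac12t^p\norm{X}_p^p+\frac12\E\big|\sqrt{2(1-t^2)}+tX\big|^p\\
&=\norm{X}_p^p\Big(1+\frac{p(p-3)}4t^2\Big)+o(t^2).
\end{align*}
If $2<p<3$, then $\norm{S_a}_p<\norm{X}_p$ for small $t$, so the Schur-concave property fails. If $p=3$, the gain is $o(t^2)$ while $1-\sum_ka_k^4\sim2t^2$, so \eqref{eq:Coordinate} fails.

\subsection{Log-concavity is not sufficient} Fix $p>2$ that is not an even integer. Put $q=p/2$ and $N=\lceil q\rceil+1$, so that $\binom qN<0$. For $\eta>0$, consider
\begin{align*}
f(x)=\sum_{j=0}^{N-1}\frac{\eta^j}{2^jj!}f_G^{(2j)}(x).
\end{align*}
Each $f_G^{(2j)}/f_G$ is a monic even polynomial and hence is bounded below. Thus $f$ is an even probability density for small $\eta$. Let $X$ have this density. By the heat equation, $f$ is a Taylor polynomial in $\eta$ of the density of $\sqrt{1+\eta}\,G$. Therefore,
\begin{align*}
\E|X|^{2s}=\E|G|^{2s}\sum_{j=0}^{N-1}\binom sj\eta^j\qquad\text{for all real }s\geq0.
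\end{align*}

It follows that $(2^kr_k(X))$ is the binomial convolution of $(1,\eta,\ldots,\eta^{N-1},0,\ldots)$ and $(1,1,\ldots)$. By Walkup's theorem \cite{Walkup}, the binomial convolution of two log-concave sequences without internal zeros is log-concave. So $X$ is ultra sub-Gaussian. However, $\E X^2=1+\eta$, and Taylor's theorem gives some $\xi\in(0,\eta)$ for which
\begin{align*}
\norm{X}_p^p-\gamma_p^p\norm{X}_2^p=-\gamma_p^p\binom qN(1+\xi)^{q-N}\eta^N>0.
\end{align*}
Since $\norm{Y_n}_p\to\gamma_p\norm{X}_2$, the variable $X$ lacks the Schur-concave property for $p$. Thus the log-concave parts of \cite[Theorems 1.5 and 2.5]{CS} extend to no other $p>2$.

\subsection{Log-monotonicity is not necessary} Let $X$ have the symmetrized Poisson law with $\varphi(t)=\exp(\lambda(\cos t-1))$. Let $S=\sum_k\sqrt{x_k}X_k$, and let $U$ be uniform on $[-1,1]$ and independent of $S$. Differentiating the characteristic function of $S$ shows that
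\begin{align*}
\frac{\partial}{\partial x_k}\E\Phi(S)=\frac\lambda2\,\E\Phi''(S+\sqrt{x_k}\,U)
\end{align*}
for test functions $\Phi$. If $\Phi''$ is convex, then $c\mapsto\E\Phi''(S+cU)$ is even and convex, hence nondecreasing on $[0,\infty)$. By the Schur--Ostrowski criterion \cite{MOA} and mollification, $X$ has the Schur-convex property for all $p\geq3$, and trivially for $p=2$.

As $\lambda\to0$, we have $r_1\sim\lambda/2$, $r_2\sim\lambda/12$ and $r_3\sim\lambda/120$. For small $\lambda$, this gives $r_1^2<r_0r_2$ and $r_2^2>r_1r_3$. So $(r_k)$ is neither log-concave nor log-convex, which supplies the example asked about in \cite[Remark 2.7]{CS}.

\section{Proof of Theorem \ref{thm:Stable}}\label{sec:Stable}

\begin{lemma}\label{lem:Exact}
Under the hypotheses of Theorem \ref{thm:Stable}, suppose $\delta(a,b)>0$. There is a random variable $T$ such that
\begin{align*}
\norm{S_a}_p^p-\norm{S_b}_p^p=\binom p4\kappa\,\delta(a,b)\,\E|T|^{p-4}\qquad\text{for all }p>3.
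\end{align*}
Moreover, $\frac1{12}\leq\E T^2\leq1$ and $\norm{T}_q\leq\gamma_q$ for all $q\geq3$.
\end{lemma}

\begin{proof}
Consider one transfer in a chain from $b^2$ to $a^2$. Since $g_s\leq1$, the variable $T(\tau)$ has a density bounded by $m^{-1/2}$. Its moments are bounded uniformly in $\tau$. Mollification therefore extends \eqref{eq:Transfer} to $\Phi(x)=|x|^p$, whose fourth derivative $24\binom p4|x|^{p-4}$ is locally integrable for $p>3$. The transfer lowers the sum of the fourth powers of the coefficients by $\int_{\tau_0}^{\tau_1}4\tau\,d\tau$. Summing over the chain gives the identity, in which the law of $T$ is the mixture of the laws of the $T(\tau)$ with weights $4\tau\,d\tau/\delta(a,b)$.

It suffices to prove the moment bounds for each $T(\tau)$. Condition on $\Theta$, and use \eqref{eq:Convex} to replace $Z_1$ and $Z_2$ by $X_1$ and $X_2$ one at a time. This gives $\norm{T(\tau)}_q\leq\norm{S(\tau)}_q$ for $q\geq1$. The upper bounds follow from $\norm{S(\tau)}_2=1$ and Theorem \ref{thm:Classic}(a). A probability density bounded by one has second moment at least $\frac1{12}$. Hence
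\begin{align*}
\E T(\tau)^2=2m\,\E Z_1^2+(1-2m)\geq\tfrac1{12}.
\end{align*}
This proves the lemma.
\end{proof}

If $\delta(a,b)=0$, then $a^2$ is a permutation of $b^2$ and there is nothing to prove. Otherwise we estimate $\E|T|^{p-4}$.

\subsection{Proof of (a)} If $3<p\leq4$, Jensen's inequality gives
\begin{align*}
\E|T|^{p-4}\geq(\E T^2)^{(p-4)/2}\geq1.
\end{align*}
For $p>4$, Cauchy--Schwarz and $\E T^4\leq3$ give
\begin{align*}
\frac1{12}-\frac1{25}\leq\E\big[T^2\one_{\{|T|>1/5\}}\big]\leq\sqrt{3\,\pr(|T|>1/5)}.
\end{align*}
Consequently, $\E|T|^{p-4}\geq5^{4-p}/2000$. \qed

\subsection{Proof of (b)} If $4\leq p\leq6$, then $\E|T|^{p-4}\leq1$ by Jensen's inequality. If $p>6$, then $\norm{T}_{p-4}\leq\gamma_{\max\{p-4,3\}}$. This proves (b).

To see that the stated constants in (a) and (b) are optimal, let $X$ be a random sign. Then $|Z_1|,|Z_2|\leq1$. For the single transfer from $(2t,0,1-2t)$ to $(t,t,1-2t)$, we have $|T|\to1$ uniformly as $t\downarrow0$. For the single transfer from $(\frac2n,0,\frac1n,\ldots,\frac1n)$ to $(\frac1n,\ldots,\frac1n)$, the positive moments of $|T|$ tend to those of $|G|$ as $n\to\infty$. \qed

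\section{Proof of Theorem \ref{thm:Diagonal}}\label{sec:Diagonal}

The fourth derivative of $|x|^3$ is $12$ times the point mass at zero. We therefore need a lower bound for the density of $T(\tau)$ at the origin. We adopt the scheme that Gao and Qian \cite{GQ} used for random signs: average the largest and smallest squared coefficients repeatedly, and apply a small-ball estimate at each step. Two lemmas make this scheme work uniformly over the class $\LL$. Throughout, $X$ is of type $\LL$ with variance one.

\begin{lemma}\label{lem:SmallBall}
Let $W=\sum_kc_kX_k$, in which $\sum_kc_k^2\leq1$ and $|c_k|\leq\mu$ for some $0<\mu\leq1$. Then $\pr(|W|\leq1.2\mu)\geq\mu/75$.
\end{lemma}

\begin{proof}
Let $\sigma=\norm{W}_2$. If $\sigma\leq\mu$, Chebyshev's inequality gives the lower bound $0.3$. Otherwise put $\theta=\mu/\sigma<1$ and $\ell=1.2\theta$. The variable $V=W/\sigma$ is of type $\LL$ with variance one, and
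\begin{align*}
\kappa(V)=\kappa(X)\sigma^{-4}\sum_kc_k^4\leq2\theta^2.
\end{align*}
In the rest of this proof, $f^*$ and $Z_1$ are those associated with $V$. Let $P=\pr(|V|\leq\ell)$.

The second derivative of $h(x)=(\ell-|x|)_+$ has mass $1$ at each of $\pm\ell$ and mass $-2$ at zero. The density of $Z_1$ is at most $2f^*(0)$. Applying \eqref{eq:Second} to mollifications of $h$ yields
\begin{align*}
\ell P\geq\E h(V)\geq\E h(V^*)-\frac{4\kappa(V)}6f^*(0)\geq\ell^2f^*(\ell)-\frac43\theta^2f^*(0).
\end{align*}
Moreover, $f^*(0)-f^*(\ell)=\E[V\one_{\{0<V\leq\ell\}}]\leq\ell P/2$. It follows that
\begin{align*}
2.1\,\theta P\geq\Big(\ell+\frac{\ell^3}2\Big)P\geq\Big(\ell^2-\frac43\theta^2\Big)f^*(0)\geq\frac{\theta^2}{10}f^*(0).
\end{align*}
H\"older's inequality and $\E V^4\leq3$ give $2f^*(0)=\E|V|\geq1/\sqrt3$. Hence $P\geq\theta/75\geq\mu/75$.
\end{proof}

\begin{lemma}\label{lem:Density}
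There is an absolute constant $c>0$ such that, for all $\alpha,\beta\in[\frac23,1]$, the variable $\alpha Z_1+\beta Z_2$ has a bounded continuous density which is at least $c$ on $[-1.2,1.2]$.
\end{lemma}

\begin{proof}
Given $\Theta=s$, the density at $w$ equals
\begin{align}
\int_\R g_s(z+\beta v)\,g_s(z-\alpha v)\,dv,\qquad z=\frac w{\alpha+\beta}.\label{eq:Convolution}
\end{align}
This is a convolution of bounded densities, so it is continuous in $w$, and it is at most $\frac32$. The same is true after averaging over $s$. It remains to bound \eqref{eq:Convolution} from below uniformly in $s\in\mathcal C$.

Put $x_0=0.95$ and $A=f^*(x_0)$. By H\"older's inequality,
\begin{align*}
1-x_0^2\leq\E\big[X^2\one_{\{|X|>x_0\}}\big]\leq(2A)^{2/3}3^{1/3}.
\end{align*}
Thus $A$ is bounded below by a positive absolute constant.

Suppose $s<\infty$. Then $s\geq1$, because \eqref{eq:Second} gives $0\leq\int x^2g_s=\E X^4/3-2/s^2$. Write $\E[Xe^{isX}\one_{\{X>x_0\}}]=Be^{i\omega}$ with $0\leq B\leq A$. For $0\leq x\leq x_0$, restricting the expectation in Lemma \ref{lem:Key} to $\{X>x_0\}$ gives
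\begin{align*}
g_s(x)\geq A-B\cos(sx-\omega)\geq A\sin^2\Big(\frac{sx-\omega}2\Big).
\end{align*}
Let $\eta=\frac1{600}$. The set of $x\in[0,1]$ for which $sx-\omega$ is within $\eta$ of $2\pi\mathbb Z$ has measure at most $\frac{2\eta}s(\frac s{2\pi}+2)\leq5\eta$. Since $g_s$ is even, we have $g_s\geq A\sin^2(\eta/2)$ on $[-x_0,x_0]$ outside an exceptional set of measure at most $10\eta$. This also holds for $s=\infty$, because $f^*\geq A$ on $[-x_0,x_0]$.

Now let $|w|\leq1.2$, so that $|z|\leq0.9$. For $|v|\leq0.05$, both arguments in \eqref{eq:Convolution} lie in $[-x_0,x_0]$. The set of $v$ for which either argument is exceptional has measure at most $10\eta(\frac1\alpha+\frac1\beta)\leq0.05$. Hence \eqref{eq:Convolution} is at least $0.05A^2\sin^4(\eta/2)$.
\end{proof}

\subsection{Diagonal stability} Observe that $\sum_k(a_k^2-\frac1n)^2=\sum_ka_k^4-\frac1n$. For $p>3$, the first inequality in Theorem \ref{thm:Diagonal} is thus a case of Theorem \ref{thm:Stable}(a).

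Let $p=3$ and $n\geq2$. Arrange that $a_1^2=\mu^2$ is the largest coordinate of $a^2$ and $a_2^2$ is the smallest. Write these coordinates as $m\pm\tau_1$, and consider the transfer that replaces both by $m$. For $\tau<m$, the variable $T(\tau)$ has a continuous density $\rho_\tau\leq m^{-1/2}$. Applying \eqref{eq:Transfer} to mollifications of $|x|^3$ gives
\begin{align*}
\E|S(0)|^3-\E|S(\tau_1)|^3=2\kappa\int_0^{\tau_1}\rho_\tau(0)\,\tau\,d\tau.
\end{align*}

We have $m\geq\mu^2/2$ and $\tau_1\leq m$. For $\tau\leq\tau_1/10$, it follows that $\sqrt{m\pm\tau}\in[\frac23\mu,\mu]$. By Lemma \ref{lem:Density}, the density of $T(\tau)-W$ is then at least $c/\mu$ on $[-1.2\mu,1.2\mu]$. Lemma \ref{lem:SmallBall} gives
\begin{align*}
\rho_\tau(0)\geq\frac c\mu\,\pr(|W|\leq1.2\mu)\geq\frac c{75}.
\end{align*}
So the transfer raises the third absolute moment by at least $c\kappa\tau_1^2/7500$. It lowers $\sum_ka_k^4$ by exactly $2\tau_1^2$.

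Repeat this step indefinitely. The successive values of $2\tau_1^2$ have sum at most one, so the gap between the largest and smallest coordinates tends to zero. The vectors therefore converge to $(\frac1n,\ldots,\frac1n)$. Summing the gains, we obtain
\begin{align*}
\norm{Y_n}_3^3-\norm{S_a}_3^3\geq\frac{c\kappa}{15000}\Big(\sum_ka_k^4-\frac1n\Big).
\end{align*}

\subsection{Gaussian stability} Append zeros to $a$ and apply the diagonal estimate in dimension $N\geq n$. Since $\norm{Y_N}_p\leq\gamma_p$, we get
\begin{align*}
\norm{S_a}_p^p\leq\gamma_p^p-c_p'\,\kappa\Big(\sum_ka_k^4-\frac1N\Big).
\end{align*}
Letting $N\to\infty$ completes the proof of Theorem \ref{thm:Diagonal}. \qed

\section{Closing remarks}\label{sec:Closing}

Among exponents $p>2$, the Schur-concave property holds throughout the class $\LL$ exactly when $p\geq3$. Two optimal constants that are known for random signs remain undetermined for this class.

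\subsection{Gaussian stability} For sums of random signs and $p\geq4$, the sharp inequality of \cite{GQ} can be written as
\begin{align*}
\norm{X}_p^p\leq\gamma_p^p-\tfrac12(\gamma_p^p-1)\,\kappa(X),
\end{align*}
in which $X$ is the normalized sum. Theorem \ref{thm:Diagonal} gives a bound of this form for every $X$ of type $\LL$ with variance one. We do not know whether the same constant works.

\subsection{Gaussian tails} Theorem \ref{thm:Classic}(b) and the example $(\epsilon_1+\epsilon_2)/\sqrt2$ place the best tail constant for the class $\LL$ between $1/(4Q(\sqrt2))\approx3.18$ and $e^2/2\approx3.69$. Beyond symmetry and the variance, our proof uses only the comparison \eqref{eq:Convex}. It would be interesting to know whether the full identity \eqref{eq:Kernel} forces the smaller value.

\end{document}
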